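# Nonnegative estimators that are minimax for all linear combinations of positive normal means: the critical dimension is five

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $k$ independent normal observations with positive means and known variances, and ask whether one nonnegative estimator of the mean vector can give a minimax estimator of every linear combination under squared error loss. The generalized Bayes estimator against the uniform prior is known to do so only for $k=1$, and the maximum likelihood estimator only for $k\le4$. We show that such an estimator exists if and only if $k\le5$. For five means, an explicit piecewise linear rule has the property. For six means with unit variances, no nonnegative estimator is minimax for the six coordinates and for their sum, so the posterior mean fails under every prior on the restricted space. When the signs of the coefficients are prescribed, the exact condition is that at most five have each sign. For general location families with independent errors and finite variances, two parameters can always be handled, and a normal mixture shows that three cannot always be.

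*AMS subject classifications:* Primary 62C20; secondary 62F30.

*Keywords and phrases:* decision theory, generalized Bayes estimator, linear combination, minimaxity, nonnegative estimator, restricted parameters.

## 1. Introduction

Katz (1961) and Farrell (1964) showed that a location parameter known to be positive is estimated in a minimax way by its posterior mean under the uniform prior on the half line. Hartigan (2004) proved a corresponding dominance result for a normal mean vector in a convex set, under the sum of squared errors. Linear combinations behave differently, because the biases caused by the restrictions add up.

Let $X_1,\dots,X_k$ be independent, where $X_i$ has density $f_i(x_i-\mu_i)$ and finite variance $\sigma_i^2$. The vector $\boldsymbol\mu$ lies in
$$D=\{\boldsymbol\mu\mid \mu_i>0,\ i=1,\dots,k\}.$$
Kubokawa (2012, Proposition 2.1) proved that the minimax mean squared error for estimating $\boldsymbol a^t\boldsymbol\mu$ on $D$ is $\sum_i a_i^2\sigma_i^2$, the risk of the unbiased estimator. We therefore call an estimator $\widehat{\boldsymbol\mu}$ *minimax for* $\boldsymbol a$ if
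$$E_{\boldsymbol\mu}[(\boldsymbol a^t\widehat{\boldsymbol\mu}-\boldsymbol a^t\boldsymbol\mu)^2]\le\sum_{i=1}^k a_i^2\sigma_i^2\qquad\text{for all }\boldsymbol\mu\in D. \tag{1.1}$$

In the same paper, the posterior mean under the uniform prior on $D$ was shown to satisfy (1.1) exactly when $\boldsymbol a$ has at most one positive and at most one negative coordinate. For normal distributions, Kubokawa also found a prior giving an admissible minimax estimator of any given $\boldsymbol a^t\boldsymbol\mu$. That prior depends on $\boldsymbol a$. This raises the question of how far the first result can be improved by a single prior, or by any single estimator that respects the restriction.

We call $\widehat{\boldsymbol\mu}$ *nonnegative* if it takes values in the closure $\overline D$. Every posterior mean under a proper or improper prior on $\overline D$ is nonnegative, as is the maximum likelihood estimator (MLE).

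The closest earlier result is due to Shinozaki and Chang (1999): the normal MLE satisfies (1.1) for all $\boldsymbol a$ if and only if $k\le4$. Kubokawa and Strawderman (2010, 2011) gave minimaxity conditions for truncated, generalized Bayes and related estimators in location families. Freyberger and Kappenberg (2026) studied the choice among projection estimators under a given quadratic loss. In differential privacy, Abowd et al. (2021) showed that nonnegativity forces a trade-off between the orders of the errors of many counts and of their total. To our knowledge, the exact threshold over all nonnegative estimators has not been determined before.

We prove that for normal distributions with known variances this threshold is five. Thus the dimension reached by the MLE can be exceeded by exactly one. The impossibility result allows each $\widehat\mu_i$ to depend on all the observations, and so covers dependent and hierarchical priors.

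Section 2 treats general location families, where the largest dimension that can be guaranteed is two. In Section 3, we construct an estimator for five normal means. In Section 4, we prove that none exists for six, and state the resulting characterization. The integrals needed there are evaluated in Section 5. All numerical values used in the proofs come from closed expressions in the exponential and normal distribution functions.

## 2. General location families

### 2.1. Minimaxity for two coefficients of each sign

The facts in this subsection are elementary, and are of the kind used in the papers cited above. We include the proofs for completeness.

**Lemma 2.1.** *Let $m\ge1$ be an integer. Suppose that $\widehat\mu_i$ depends only on $X_i$, and that its bias $b_i$ and mean squared error $r_i$ satisfy*
$$b_i\ge0,\qquad r_i+(m-1)b_i^2\le\sigma_i^2$$
*for all $\mu_i>0$ and all $i$. Then $\widehat{\boldsymbol\mu}$ is minimax for every $\boldsymbol a$ with at most $m$ positive and at most $m$ negative coordinates.*

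*Proof.* By independence, the risk equals $\sum a_i^2(r_i-b_i^2)+(\sum a_ib_i)^2$. Since $b_i\ge0$,
$$\Big(\sum_i a_ib_i\Big)^2\le\Big(\sum_{a_i>0}a_ib_i\Big)^2+\Big(\sum_{a_i<0}a_ib_i\Big)^2\le m\sum_i a_i^2b_i^2 ,$$
and (1.1) follows. □

Write $x_+=\max\{x,0\}$, and let $U_i=X_i-E[X_i-\mu_i]$ be the unbiased estimator of $\mu_i$. Put $h_i=(-U_i)_+$. The truncated estimator $(U_i)_+$ has
$$b_i=E[h_i],\qquad r_i=\sigma_i^2-E[h_i^2]-2\mu_ib_i\le\sigma_i^2-b_i^2 .$$
Hence Lemma 2.1 applies with $m=2$, whatever the densities are.

### 2.2. A family in which no nonnegative estimator works for $k=3$

If the densities are continuous, Fatou's lemma extends (1.1) from $D$ to $\overline D$. We use this here and in Section 4.

**Proposition 2.1 (non-minimaxity for a normal mixture).** *Let $k=3$, $p=1/26$ and $q=25/26$, and let each $f_i$ be the density of $q\,\mathcal N(0,\eta^2)+p\,\mathcal N(1,\eta^2)$. For all sufficiently small $\eta>0$, no nonnegative estimator gives minimax estimators of all of $\mu_1$, $\mu_2$, $\mu_3$ and $\mu_1+\mu_2+\mu_3$.*

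*Proof.* Suppose that such estimators exist along a sequence $\eta\to0$. Write $\boldsymbol X=\boldsymbol\mu+\boldsymbol B+\eta\boldsymbol Z$, where the $B_i$ are Bernoulli($p$), the $Z_i$ are standard normal, and all are independent. For $\boldsymbol j\in\{0,1,\dots\}^3$, put $\boldsymbol d(\boldsymbol j)=E[\widehat{\boldsymbol\mu}(\boldsymbol j+\eta\boldsymbol Z)]$, and let $T=\sum_i d_i(\boldsymbol B)$. Jensen's inequality gives
$$E[\{d_i(\boldsymbol j+\boldsymbol B)-j_i\}^2]\le pq+\eta^2,\qquad E[T^2]\le3(pq+\eta^2). \tag{2.1}$$
The event $\boldsymbol B=\boldsymbol 0$ shows that $d_i(\boldsymbol j)-j_i$ is uniformly bounded. A diagonal subsequence therefore yields a nonnegative $\boldsymbol d$ satisfying (2.1) with $\eta=0$.

For this limit, let $e_j=E[d_1(j,B_2,B_3)]-j+p$. At the point $(j,0,0)$, (2.1) implies $q(e_j-p)^2+p(e_{j+1}+q)^2\le pq$, that is,
$$qe_j^2+pe_{j+1}^2\le2pq(e_j-e_{j+1}).$$
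The bounded sequence $e_j$ is thus nonincreasing, and its limit is zero. In particular $e_1\ge0$, or $E[d_1(1,B_2,B_3)]\ge q$.

At the point $(1,1,0)$, restricting the expectation in (2.1) to $B_1=B_2=0$ gives
$$E[d_1(1,1,B_3)]\ge1-\sqrt{p/q}=4/5 .$$
Both bounds also hold with the coordinates permuted. Let $S=B_1+B_2+B_3$. Since $\boldsymbol d$ is nonnegative, we obtain $E[TS]\ge3(pq+\frac85p^2)$. Also $E[S^2]=3p(1+2p)$. Hence
$$E[T^2]\ge\frac{(E[TS])^2}{E[S^2]}\ge3pq\,\frac{26.6^2}{25\cdot28}>3pq,$$
which contradicts (2.1) with $\eta=0$. □

## 3. Minimaxity for five normal means

From now on $X_i\sim\mathcal N(\mu_i,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $Q=1-\Phi$. For $Z\sim\mathcal N(0,1)$, define
$$L_1(t)=E[(Z-t)_+]=\varphi(t)-tQ(t),\qquad L_2(t)=E[(Z-t)_+^2]=Q(t)-tL_1(t).$$

For the sum of five means, the MLE has risk $5/2+10/\pi>5$ at the origin. To lower its bias there, we shrink small positive observations to zero. This raises the risk at larger means, and we compensate by slightly enlarging moderate observations. Define
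$$g(x)=2(x-0.4)_+-\tfrac{13}{12}(x-0.9)_++\tfrac1{12}(x-2.1)_+ . \tag{3.1}$$
This function is zero for $x\le0.4$, joins $(0.4,0)$, $(0.9,1)$ and $(2.1,2.1)$ linearly, and equals $x$ for $x\ge2.1$.

**Proposition 3.1 (minimaxity for five coefficients of each sign).** *The nonnegative estimator $(g(X_1),\dots,g(X_k))^t$ is minimax for every $\boldsymbol a$ with at most five positive and at most five negative coordinates.*

*Proof.* Let $X\sim\mathcal N(\mu,1)$ and $h(x)=g(x)-x$. On the four successive intervals determined by $0.4$, $0.9$ and $2.1$, the function $h$ equals $-x$, $x-0.8$, $(2.1-x)/12$ and $0$. The bias of $g(X)$ is $b(\mu)=E_\mu[h]$. By the Stein identity, $b'(\mu)=E_\mu[h']$, and the mean squared error is
$$r(\mu)=1+2b'(\mu)+E_\mu[h^2].$$
By Lemma 2.1, it suffices to show that, for all $\mu\ge0$,
$$b(\mu)\ge0\quad\text{and}\quad F(\mu)\equiv r(\mu)-1+4b(\mu)^2\le0. \tag{3.2}$$

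With $(t_1,t_2,t_3)=(0.4-\mu,\ 0.9-\mu,\ 2.1-\mu)$, we have
$$
\begin{aligned}
E_\mu[g]&=2L_1(t_1)-\tfrac{13}{12}L_1(t_2)+\tfrac1{12}L_1(t_3),\\
E_\mu[g^2]&=4L_2(t_1)-\tfrac{455}{144}L_2(t_2)-\tfrac{13}6L_1(t_2)+\tfrac{23}{144}L_2(t_3)+\tfrac7{20}L_1(t_3).
\end{aligned}
$$
These formulas give the following values, each within $10^{-5}$.

| $\mu$ | $0$ | $0.5$ | $1$ | $1.5$ |
|---|---|---|---|---|
| $b$ | 0.35262 | 0.15417 | 0.05455 | 0.01857 |
| $r$ | 0.49898 | 0.64966 | 0.84712 | 0.96435 |
| $F$ | −0.00367 | −0.25527 | −0.14098 | −0.03427 |

*The case $\mu\ge1.5$.* Let $c=0.075$, so that $c>4b(1.5)$, and put $w=2h'+h^2+ch$. We first show that $E_\mu[w]\le0$.

On $(-\infty,-1)$, the function $w(x)=x^2-cx-2$ changes sign once, from positive to negative, at a point $x_0$. Moreover,
$$\int_{-\infty}^{-1}w(x)\varphi(x-1.5)\,dx=L_2(2.5)+2.075L_1(2.5)-0.925Q(2.5)<-0.0003 .$$
The ratio $\ell(x)=\varphi(x-\mu)/\varphi(x-1.5)$ is nondecreasing, so $w(x)\ell(x)\le w(x)\ell(x_0)$ on this interval. The contribution of $(-\infty,-1)$ to $E_\mu[w]$ is therefore negative.

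Next, $w$ is negative on $J_1=(-1,0.4)$, positive on $J_2=(0.4,0.9)$, negative on $J_3=(0.9,2.1)$, and zero beyond. Let $\nu_j$ be the measure $|w(x)|\varphi(x-2.08)\,dx$ on $J_j$, with total mass $m_j$ and mean $x_j$. Since $w$ is quadratic on each $J_j$, these quantities follow from
$$\int_t^\infty(1,z,z^2,z^3)\varphi(z)\,dz=\big(Q(t),\ \varphi(t),\ t\varphi(t)+Q(t),\ (t^2+2)\varphi(t)\big). \tag{3.3}$$
To the digits shown,
$$(m_1,m_2,m_3)=(0.08640,\ 0.14690,\ 0.06246),\qquad (x_1,x_2,x_3)=(0.0345,\ 0.6773,\ 1.5757).$$
Thus $\gamma=(x_3-x_2)/(x_3-x_1)$ lies in $(0.582,0.584)$, and
$$\gamma m_2<0.0859<m_1,\qquad(1-\gamma)m_2<0.0615<m_3 .$$

The function $\rho(x)=\varphi(x-\mu)/\varphi(x-2.08)$ is positive and convex, and $J_2\subset[x_1,x_3]$. Bounding $\rho$ by its chord over $[x_1,x_3]$, and then using Jensen's inequality, gives
$$\int\rho\,d\nu_2\le m_2\{\gamma\rho(x_1)+(1-\gamma)\rho(x_3)\}\le m_1\rho(x_1)+m_3\rho(x_3)\le\int\rho\,d\nu_1+\int\rho\,d\nu_3 .$$
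So the contribution of $(-1,\infty)$ is nonpositive too. We have proved that
$$2b'(\mu)+E_\mu[h^2]+cb(\mu)\le0\qquad(\mu\ge1.5). \tag{3.4}$$

By (3.4), $e^{c\mu/2}b(\mu)$ is nonincreasing on $[1.5,\infty)$. It tends to zero, because $h$ vanishes on $[2.1,\infty)$ and has linear growth. Hence $b\ge0$ on this range, and then $b'\le0$ by (3.4). It follows that $4b^2\le4b(1.5)\,b\le cb$, so (3.4) gives (3.2).

*The case $0\le\mu\le1.5$.* We have
$$b''(\mu)=2\varphi(t_1)-\tfrac{13}{12}\varphi(t_2)+\tfrac1{12}\varphi(t_3).$$
This is positive, since $\varphi(t_1)/\varphi(t_2)=e^{0.325-\mu/2}>13/24$. Together with $b(1.5)>0$ and $b'(1.5)\le0$, this shows that $b>0$, and hence $(b^2)''\ge0$.

Furthermore, $|b'''|\le\frac{19}6\varphi(1)<0.77$, and
$$\frac{d^2}{d\mu^2}E_\mu[h^2]=2E_\mu[(h')^2]-\tfrac85\varphi(t_1)-\tfrac{13}{60}\varphi(t_2)>-0.73 .$$
Thus $F''>-2.4$. For $s\in\{0,0.5,1\}$ and $0\le u\le1$, put $A=-F(s)$ and $B=-F(s+0.5)$. Then
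$$F(s+u/2)\le-(1-u)A-uB+0.3u(1-u)\le u(1-u)\big\{0.3-(\sqrt A+\sqrt B)^2\big\},$$
where the last step is the Cauchy–Schwarz inequality. By the table, $(\sqrt A+\sqrt B)^2>0.31$ for all three values of $s$. This completes the proof of (3.2). □

## 4. Non-minimaxity for six normal means

We now show that, in dimension six, minimaxity for the coordinates forces excess risk for the sum.

**Proposition 4.1 (lower bound for six means).** *Let $\boldsymbol X\sim\mathcal N_6(\boldsymbol\mu,\boldsymbol I)$. Let $\widehat{\boldsymbol\mu}$ be any nonnegative estimator such that $E_{\boldsymbol\mu}[(\widehat\mu_i-\mu_i)^2]\le1$ for all $\boldsymbol\mu\in D$ and $i=1,\dots,6$. Then*
$$E_{\boldsymbol 0}[(\widehat\mu_1+\dots+\widehat\mu_6)^2]\ge6.03 .$$
*In particular, $\sum_i\widehat\mu_i$ is not a minimax estimator of $\sum_i\mu_i$.*

The proof uses a measure as a Lagrange multiplier for the risk constraints, as in the restricted Bayes problems of Hodges and Lehmann (1952) and Bickel (1983). Let $\lambda$ have mass $2.5$ at $1.9$, mass $2$ at $3.8$, and density $1.25$ on $[4.6,\infty)$. Its marginal density is
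$$M(x)=\int\varphi(x-\mu)\,\lambda(d\mu)=2.5\varphi(x-1.9)+2\varphi(x-3.8)+1.25\Phi(x-4.6).$$
The infinite mass of $\lambda$ is handled by the differential inequality method of Hodges and Lehmann (1951).

**Lemma 4.1.** *Let $X\sim\mathcal N(\mu,1)$, and let $\boldsymbol Y$ be independent of $X$ with a fixed distribution. If $X+h(X,\boldsymbol Y)$ has mean squared error at most one for every $\mu>0$, then*
$$E\int\{h(x,\boldsymbol Y)^2M(x)-2h(x,\boldsymbol Y)M'(x)\}\,dx\le0,$$
*and both terms are absolutely integrable.*

*Proof.* The bias $b(\mu)=E_\mu[h]$ is smooth on $(0,\infty)$, with $b'(\mu)=E_\mu[(X-\mu)h]$. The assumption says that
$$E_\mu[h^2]\le-2b'(\mu). \tag{4.1}$$
Hence $2b'+b^2\le0$. If $b$ were negative at some point, it would stay negative from there on and satisfy $(1/b)'\ge1/2$, which is impossible. So $b\ge0$, and integrating (4.1) gives $\int_{4.6}^\infty E_\mu[h^2]\,d\mu\le2b(4.6)$. Therefore
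$$E\int h^2M\,dx=\int E_\mu[h^2]\,\lambda(d\mu)\le-5b'(1.9)-4b'(3.8)+2.5b(4.6)=2E\int hM'\,dx .$$
The last integral converges absolutely by the Cauchy–Schwarz inequality, applied to each of the three terms of $M'$. □

We shall compare the estimated sum with the statistic
$$W=1.1\exp\Big(0.2\sum_{j=1}^6X_j-0.12\Big)+0.7\sum_{j=1}^6(X_j-0.4)_+ .$$
The first term is a multiple of a likelihood ratio, and the second imitates a sum of thresholded observations. This choice reduces the problem to integrals in one variable.

Write $\boldsymbol x=(x,\boldsymbol y)$ with $\boldsymbol y\in\mathbb R^5$. Let $\boldsymbol Y$ have five independent $\mathcal N(0.2,1)$ coordinates. Its density relative to $\mathcal N_5(\boldsymbol 0,\boldsymbol I)$ is $\Gamma(\boldsymbol y)=\exp(0.2\sum_j y_j-0.1)$. Define
$$V(x,\boldsymbol y)=\frac{W(x,\boldsymbol y)\varphi(x)}{\Gamma(\boldsymbol y)}=n_0(x)+0.7\varphi(x)\,\frac{(x-0.4)_++\sum_j(y_j-0.4)_+}{\Gamma(\boldsymbol y)}, \tag{4.2}$$
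where $n_0(x)=1.1\varphi(x-0.2)$. Then $V\ge n_0$, and
$$n(x)\equiv E[V(x,\boldsymbol Y)]=n_0(x)+0.7\{(x-0.4)_++5L_1(0.4)\}\varphi(x).$$
Finally, put $v(x)=\mathrm{Var}[V(x,\boldsymbol Y)]$ and $N(x)=xM(x)+M'(x)$. The following bounds are proved in Section 5.

**Lemma 4.2.** *We have $E_{\boldsymbol 0}[W^2]\le6\times0.983$, and*
$$
\begin{aligned}
I_1&=2\int_{0.4}^\infty x\,n\,dx\ge2.121, &
I_2&=\int_{-\infty}^{0.4}(x^2M+2xM')\,dx\ge-0.050,\\
I_3&=\int_{-\infty}^{0.4}\frac{(N-n_0)_+^2}{M}\,dx\le0.011, &
I_4&=\int_{0.4}^\infty\frac vM\,dx\le0.031,\\
I_5&=\int_{0.4}^\infty\frac{(M'-n)^2}{M}\,dx\le0.041 .
\end{aligned}
$$

*Proof of Proposition 4.1.* Let $\delta=\widehat\mu_1(x,\boldsymbol y)\ge0$ and $h=\delta-x$. The risk bound at the points $(\mu,0.2,\dots,0.2)$ allows us to apply Lemma 4.1. By (4.2),
$$2E_{\boldsymbol 0}[\widehat\mu_1W]=E\int2\delta V\,dx\ge E\int\Psi\,dx,\qquad\text{where }\Psi=2\delta V+h^2M-2hM'. \tag{4.3}$$

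We bound $\Psi$ pointwise. For $x>0.4$, completing the square in $h$ gives
$$\Psi=2xV+h^2M-2h(M'-V)\ge2xV-\frac{(M'-V)^2}{M}.$$
The expectation of the right side over $\boldsymbol Y$ is $2xn-\{(M'-n)^2+v\}/M$.

For $x\le0.4$, we use $\delta\ge0$ and $V\ge n_0$ to get
$$\Psi=x^2M+2xM'+\delta^2M-2\delta(N-V)\ge x^2M+2xM'-\frac{(N-n_0)_+^2}{M}.$$

Substituting these bounds in (4.3) and using Lemma 4.2, we obtain
$$2E_{\boldsymbol 0}[\widehat\mu_1W]\ge I_1+I_2-I_3-I_4-I_5\ge1.988 .$$
Since $W$ is symmetric in the observations, the same bound holds for every $\widehat\mu_i$. For $T=\sum_i\widehat\mu_i$, the inequality $T^2\ge2TW-W^2$ now gives
$$E_{\boldsymbol 0}[T^2]\ge6(1.988-0.983)=6.03 .$$
A minimax estimator of the sum has risk at most $6$ on $D$, and by Fatou's lemma also at $\boldsymbol 0$. Hence $T$ is not minimax. □

We can now combine the two bounds. For a partition $(\Lambda_+,\Lambda_-)$ of $\{1,\dots,k\}$, let $\mathcal A$ be the set of all $\boldsymbol a$ with $a_i\ge0$ on $\Lambda_+$ and $a_i\le0$ on $\Lambda_-$.

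**Proposition 4.2 (the critical dimension).** *Let $X_i\sim\mathcal N(\mu_i,\sigma_i^2)$, $i=1,\dots,k$, be independent, with known variances and $\boldsymbol\mu\in D$.*

*(a) A nonnegative estimator that is minimax for every $\boldsymbol a\in\mathbb R^k$ exists if and only if $k\le5$.*

*(b) A nonnegative estimator that is minimax for every $\boldsymbol a\in\mathcal A$ exists if and only if $|\Lambda_+|\le5$ and $|\Lambda_-|\le5$.*

*(c) If $k\ge6$, no proper or improper prior on $\overline D$ has a posterior mean that is minimax for every $\boldsymbol a$ with nonnegative coordinates.*

*Proof.* Rescaling the coordinates preserves $D$, $\mathcal A$ and nonnegativity, so we may take $\sigma_i=1$. Sufficiency in (a) and (b) is Proposition 3.1.

For necessity in (b), choose six indices of the same sign. Fix the other means, and average the six corresponding components of the estimator over the other observations. This preserves nonnegativity and, by Jensen's inequality, does not increase the risk for any linear combination of the six means. The resulting estimator contradicts Proposition 4.1.

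Taking $\Lambda_-$ empty gives necessity in (a). It also gives (c), since a posterior mean is nonnegative. □

The estimator (3.1) is not a posterior mean, and we do not claim that it is admissible. The largest $k$ for which some posterior mean is minimax for all $\boldsymbol a$ is at most five by (c), but its exact value is not determined here.

## 5. Evaluation of the integrals

This section proves Lemma 4.2. We use the values
$$L_1(0.2)=0.306895,\quad L_1(0.4)=0.230439,\quad L_1(0.6)=0.168673,$$
$$L_2(0.4)=0.252403,\quad L_2(0.6)=0.173049 .$$
Here and below, decimal evaluations are accurate to one unit in the last place shown.

*The second moment of $W$, and $I_1$.* Direct calculation gives
$$\tfrac16E_{\boldsymbol 0}[W^2]=\tfrac{1.21}6e^{0.24}+1.54L_1(0.2)+0.49\{L_2(0.4)+5L_1(0.4)^2\}=0.98276,$$
$$I_1=2\big[1.1\{\varphi(0.2)+0.2Q(0.2)\}+3.5L_1(0.4)\varphi(0.4)+0.7Q(0.4)\big]=2.12188 .$$

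*The integral $I_2$.* By Fubini's theorem, $I_2=\int K\,d\lambda$, where, with $y=\mu-0.4$,
$$K(\mu)=\int_{-\infty}^{0.4}(2\mu x-x^2)\varphi(x-\mu)\,dx=(\mu^2-1)Q(y)-y\varphi(y).$$
For $\mu\ge2.7$ we have $\mu^2-1\ge1+y^2$. The standard inequality $Q(y)\ge y\varphi(y)/(1+y^2)$ then gives $K(\mu)\ge0$. Hence $I_2\ge2.5K(1.9)=-0.04977$.

*The integral $I_3$.* We have $N(x)=\int\mu\,\varphi(x-\mu)\,\lambda(d\mu)$, and $\lambda$ is supported on $[1.9,\infty)$. So $N(x)/\varphi(x-1.9)$ is nondecreasing. Its value at $0.4$ is $4.823<4.83$. For $u=0.4-x\ge0$,
$$\frac{n_0(x)}{\varphi(x-1.9)}=1.1e^{1.105+1.7u}\ge3.32+5.64u .$$
Since $M(x)\ge2.5\varphi(x-1.9)$, and $\varphi(x-1.9)\le\varphi(1.5)$ on this range,
$$I_3\le\frac{\varphi(1.5)}{2.5}\int_0^\infty(1.51-5.64u)_+^2\,du=\frac{\varphi(1.5)}{2.5}\cdot\frac{1.51^3}{16.92}=0.01054 .$$

*The integral $I_4$.* Let $u=x-0.4>0$. The function $1/\Gamma$ is $e^{0.2}$ times the density of five independent $\mathcal N(-0.2,1)$ variables relative to $\mathcal N_5(\boldsymbol 0,\boldsymbol I)$. Hence (4.2) gives
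$$
\begin{aligned}
\frac{v(x)}{0.49\,\varphi(x)^2}&=e^{0.2}\{u^2+10L_1(0.6)u+5L_2(0.6)+20L_1(0.6)^2\}-\{u+5L_1(0.4)\}^2\\
&=c_2u^2+c_1u+c_0,
\end{aligned}
$$
where $(c_2,c_1,c_0)=(0.22140,\ -0.24422,\ 0.42425)$. Now use $M(x)\ge2.5\varphi(x-1.9)$ and the identity
$$\frac{\varphi(x-\alpha)\varphi(x-\beta)}{\varphi(x-\tau)}=e^{(\alpha-\tau)(\beta-\tau)}\varphi(x-\alpha-\beta+\tau). \tag{5.1}$$
This yields
$$I_4\le\frac{0.49\,e^{3.61}}{2.5}\{c_2L_2(2.3)+c_1L_1(2.3)+c_0Q(2.3)\}=0.03018 .$$

*The integral $I_5$.* We first check that $M\ge0.9$ on $[1.9,\infty)$. Each term of $M$ is unimodal or monotone, so its minimum over an interval is attained at an endpoint. On the seven intervals with successive endpoints $1.9,\ 2.5,\ 3,\ 3.5,\ 4,\ 4.5,\ 5,\ 5.5$, the sums of these minima exceed
$$0.96,\quad0.90,\quad0.92,\quad1.04,\quad1.00,\quad0.97,\quad1.00 ,$$
respectively. For $x\ge5.5$, the last term of $M$ alone exceeds one.

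Write $M'-n=d_1+\dots+d_5$, where
$$d_1=2.5(1.9-x)\varphi(x-1.9),\qquad d_2=2(3.8-x)\varphi(x-3.8),\qquad d_3=1.25\varphi(x-4.6),$$
$$d_4=-1.1\varphi(x-0.2),\qquad d_5=-0.7\{x-0.4+5L_1(0.4)\}\varphi(x),$$
for $x>0.4$. Then $I_5\le\sum_{i,j}G_{ij}+\frac1{0.9}\sum_{i,j}H_{ij}$, with
$$G_{ij}=\int_{0.4}^{1.9}\frac{d_id_j}{2.5\varphi(x-1.9)}\,dx,\qquad H_{ij}=\int_{1.9}^\infty d_id_j\,dx .$$
By (5.1) and the identity
$$\varphi(x-\alpha)\varphi(x-\beta)=\varphi\Big(\frac{\alpha-\beta}{\sqrt2}\Big)\varphi\Big(\sqrt2\,x-\frac{\alpha+\beta}{\sqrt2}\Big),$$
each integrand is a normal density times a polynomial of degree at most two. Formula (3.3) gives the upper triangles of the two symmetric matrices:
$$G=\begin{pmatrix}
0.59729&0.05306&0.00130&-0.37675&-0.32222\\
&0.01968&0.00075&-0.03260&-0.03252\\
&&0.00003&-0.00085&-0.00090\\
&&&0.24715&0.20704\\
&&&&0.17657
\end{pmatrix},$$
$$H=\begin{pmatrix}
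0.44077&-0.27179&-0.19343&0.01488&0.01896\\
&0.54580&-0.24110&-0.01755&-0.02198\\
&&0.44074&-0.00233&-0.00301\\
&&&0.00277&0.00338\\
&&&&0.00412
\end{pmatrix}.$$
The sums of all 25 rounded entries are $0.03334$ for $G$ and $0.00626$ for $H$. Allowing an error of $10^{-5}$ in each entry, we conclude that
$$I_5\le0.0336+\frac{0.0066}{0.9}<0.041 .$$
This completes the proof of Lemma 4.2. □
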